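# Minimax Query Complexity of Equilibrium Planning in Multi-Player Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sparse sampling computes approximate equilibria of Markov games with a number of simulator calls that is independent of the state space. Its cost is exponential in the number of players, and its exponent in the accuracy grows with the horizon. Multilevel Monte Carlo removes the second defect for a single agent, but it requires a Lipschitz Bellman backup, whereas equilibrium values are discontinuous. We determine the optimal cost for coarse correlated equilibria. With $m$ players, $A$ actions per player and any fixed horizon $H$, the number of calls that is necessary and sufficient for accuracy $\varepsilon$ is, up to logarithmic factors,

$$
A^H\,\min\{m,1/\varepsilon\}^{H-1}\,\varepsilon^{-2}.
$$

The upper bound combines bandit learning with a randomized fallback to coarser continuation equilibria. The lower bound shows that the polynomial dependence on the number of players is unavoidable.

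## I. INTRODUCTION

Planning with a simulator is a standard way to act in a Markov game [1] whose state space is too large to enumerate. Sparse sampling does this at a cost independent of the number of states, both for Markov decision processes (MDPs) [2] and for general-sum games [3]. It pays for two things at every level of its search tree: it examines all $A^m$ joint actions, and it draws polynomially many samples in $1/\varepsilon$ for each of them. The total is $A^{mH}\varepsilon^{-\Omega(H)}$ calls, while the single-agent lower bound is only of order $A^H\varepsilon^{-2}$. Running bandit learners at each node avoids the joint action space, but still gives each node about $A/\varepsilon^2$ children. To our knowledge, it has been open whether both costs can be removed together, and whether additional players make planning harder by more than logarithmic factors.

We answer both questions for coarse correlated equilibria (CCE). The main difficulty is that refining an equilibrium can raise a player's cost by a constant, so differences between accuracy levels need not have small variance. However, such an increase also supplies a punishment. The planner can use the refined solution against a deviator, and occasionally keep the coarser solution when all players obey. We show that the resulting difference in cost pays for the sampling error.

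### A. Related Works

Refinements of sparse sampling include instance-dependent planning for MDPs [4] and planning in entropy-regularized MDPs and turn-based zero-sum games [5]. Multilevel Monte Carlo [6] and its randomized form [7] give polynomial cost for discounted Bellman equations [8]. They have also been applied to nested expectations of fixed depth [9]–[11]. These analyses need the backup to be at least Lipschitz, which fails for general-sum equilibria.

A separate literature avoids the joint action space through no-regret learning, in normal-form games [12] and in tabular Markov games [13]–[15]. The tabular bounds grow with the number of states. Like the certified policies of [13], [14], our strategies replay a randomly chosen round of learning.

Several of our ingredients are known. Supporting an equilibrium by punishment is classical [16], [17]. Our learner uses the Prod update [18] with multiple learning rates [19], [20]. Its treatment of large losses is related to clipping at a running scale [21] and to implicit exploration [22]. The new step is to compensate for the clipped loss by changing the continuation equilibrium.

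### B. Contributions

First, we construct a bandit learner that has logarithmic regret once a fraction of each loss is refunded. The squares of these fractions have a small sum, with only logarithmic dependence on the range of the losses. Second, we build a planner that pays these refunds and uses $\widetilde O(A^H\min\{m,1/\varepsilon\}^{H-1}\varepsilon^{-2})$ calls. For two-player zero-sum games with simultaneous moves, it gives minimax strategies with $\widetilde O(A^H\varepsilon^{-2})$ calls. Finally, we prove a matching lower bound for all adaptive randomized planners.

The bounds match up to logarithmic factors for each fixed $H$. We do not determine the factors that depend only on $H$. Our strategies depend on the history and use the observed actions of the players.

## II. PRELIMINARIES

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Maxima of vectors are coordinatewise. For a filtration $(\mathcal F_t)$, we write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We assume $m,H\ge1$, $A\ge2$ and $0<\varepsilon\le1/32$, and set

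$$
\bar m=\min\{m,1/\varepsilon\},\qquad \Lambda=\ln(mAH/\varepsilon).
$$

The notation $\widetilde O$ hides factors $(H\Lambda)^{O(H)}$.

### B. Markov game

There are $m$ players, each with action set $[A]$. The state space is finite but arbitrarily large. It is partitioned into $\mathcal S_H,\dots,\mathcal S_0$ by the number of remaining steps, which we call the *height*. Play starts at a given state $s_H\in\mathcal S_H$.

At $s\in\mathcal S_h$ with $h\ge1$, a joint action $\mathbf a\in[A]^m$ produces a random pair $(c,s')\in[0,1]^m\times\mathcal S_{h-1}$. Player $i$ pays $c_i$ and wishes to minimize its expected total cost. A *simulator call* at $(s,\mathbf a)$ returns an independent sample of $(c,s')$.

A *joint strategy* $\pi$ from a state recommends a joint action at each step. It may use private randomness and the public history of states, executed actions and costs. Let $V_i(\pi)$ be the expected cost of player $i$ when all players obey.

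In a *deviation*, player $i$ chooses its actions from the public history and its own randomness, while the others obey. A deviation may depend on the game. Let $B_i(\pi)$ be the infimum of the expected cost of player $i$ over deviations. If a strategy draws a random strategy $\pi'$ and then runs it with fresh randomness, conditioning on $\pi'$ shows that every deviation costs at least $\mathbb E B_i(\pi')$. We also use this fact for continuation strategies.

### C. Definitions and lemmas

**Definition 1 (Query complexity).** A joint strategy is an $\varepsilon$-CCE if $V_i(\pi)\le B_i(\pi)+\varepsilon$ for all $i$. A *planner* is an algorithm that implements a joint strategy from $s_H$ using simulator calls, whose outcomes count as private randomness. Its *budget* is the largest number of calls that it makes in an episode. We denote by $Q^*(H,m,A,\varepsilon)$ the least budget of a planner that implements an $\varepsilon$-CCE in every game with these parameters.

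Our planner calls the simulator only at states it has already encountered. The lower bound allows calls at all states. The next two lemmas serve the upper and lower bound, respectively.

**Lemma 2.** *Let $X_1,\dots,X_T>-1$ be adapted and integrable, and let $L>0$. With probability at least $1-e^{-L}$,*

$$
\sum_t\ln(1+X_t)\le\sum_t\mathbb E_{t-1}X_t+L.
$$

*Proof.* Since $1+x\le e^x$, the product $\prod_{u\le t}(1+X_u)e^{-\mathbb E_{u-1}X_u}$ is a nonnegative supermartingale starting at $1$. Apply Markov's inequality. ∎

**Lemma 3.** *Let $\zeta$ be uniform on $[A]^n$. An algorithm asks at most $nA/256$ adaptive questions of the form "is $\zeta_i=a$?" and outputs $g\in[A]^n$. Then $g$ agrees with $\zeta$ in at least $3n/4$ coordinates with probability at most $e^{-n/32}$.*

*Proof.* We may assume that the algorithm is deterministic and repeats no question. After its output, let it ask each question $(i,g_i)$ not yet asked, and then all remaining questions. Let $\rho_i\in[A]$ be the position of the affirmative answer among the questions about coordinate $i$. The vector $\rho$ determines the whole run, and hence determines $\zeta$. Thus $\zeta\mapsto\rho$ is a bijection, and $\rho$ is uniform on $[A]^n$.

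At most $n/16$ coordinates receive more than $A/16$ questions before the output. For any other coordinate, $g_i=\zeta_i$ implies $\rho_i\le A/16+1\le9A/16$. Success therefore requires at least $11n/16$ of the independent events $\{\rho_i\le9A/16\}$. Each has probability at most $9/16$, so Hoeffding's inequality gives the claim. ∎

## III. REGRET ANALYSIS FOR BANDIT LEARNING WITH REBATES

This section concerns a single learner. In round $t\in[T]$, it chooses an $\mathcal F_{t-1}$-measurable distribution $x_t$ on $[A]$ and draws $b_t\sim x_t$. It then observes a loss $Y_t\in[0,\bar Y]$, where $\bar Y\ge1$. The pair $(b_t,Y_t)$ is $\mathcal F_t$-measurable. We write

$$
y_t(a)=\mathbb E[Y_t\mid\mathcal F_{t-1},\,b_t=a].
$$

The learner also names a *rebate* $\sigma_t\in[0,1]$, and is charged only $(1-\sigma_t)Y_t$.

**Definition 4 (Rebate learner).** The learner has a parameter $L$. For each $\nu\in[A]\times\{1,2,3\}$, it keeps a scale $\lambda_t^\nu$, with $\lambda_0^\nu=1$. Put $\mu_t(a)=\lambda_t^{a,1}+\lambda_t^{a,2}$. For each action $a$ and rate $\eta\in\{2^{-1},2^{-2},\dots\}$, it keeps a weight, with $W_0(a,\eta)=\eta$. Round $t$ proceeds as follows.

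1. Call $(a,\eta)$ *active* if $\eta\mu_{t-1}(a)\le1$. Choose $x_t(a)$ proportional to the sum of $\eta W_{t-1}(a,\eta)$ over the active rates for $a$.

2. Define
$$
\kappa_t^{a,1}(b)=\mathbf 1\{b\ne a\},\qquad
\kappa_t^{a,2}(b)=\mathbf 1\{b=a\}\frac{1-x_t(a)}{x_t(a)},\qquad
\kappa_t^{a,3}(b)=\mathbf 1\{b=a\},
$$
and $\omega_t(b)=6L\max_\nu\kappa_t^\nu(b)/\lambda_{t-1}^\nu$.

3. After observing $(b_t,Y_t)$, set
$$
\sigma_t=\min\{1,\omega_t(b_t)Y_t\},\qquad
\ell_t=\frac{\sigma_t-\sigma_t^2/2}{\omega_t(b_t)},\qquad
z_t^\nu=\kappa_t^\nu(b_t)\ell_t.
$$

4. Set $(\lambda_t^\nu)^2=(\lambda_{t-1}^\nu)^2+(z_t^\nu)^2$. Multiply each active weight by $1+\eta r_t(a)$, where $r_t(a)=z_t^{a,1}-z_t^{a,2}$. Leave the other weights unchanged.

With $S^\nu=\sum_t z_t^\nu$, the learner finally outputs

$$
\widehat C=\min_a\big(S^{a,2}+3L\lambda_T^{a,2}+S^{a,3}\big).
$$

**Proposition 5.** *Let $\delta'\in(0,1)$, $R=13AT\bar Y/\delta'$ and $L\ge2\ln R$. With probability at least $1-\delta'$, the following hold for all $a\in[A]$:*

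$$
\sum_t\mathbb E_{t-1}\big[\mathbf 1\{b_t\ne a\}(1-\sigma_t)Y_t\big]\le\sum_t(1-x_t(a))y_t(a)+10L,\tag{1}
$$

$$
\sum_t\mathbb E_{t-1}[(1-\sigma_t)Y_t]-10L\le\widehat C\le\sum_t y_t(a)+10L,\tag{2}
$$

$$
\sum_t\mathbb E_{t-1}\sigma_t^2\le2^{11}AL^3.\tag{3}
$$

*Proof.* We first record inequalities for one round and one index $\nu$, omitting indices where possible. The definitions give

$$
(1-\sigma)Y=\ell-\frac{\sigma^2}{2\omega},\qquad
Y\ge\ell+\frac{\sigma^2}{2\omega},\qquad
\frac\sigma2\le\omega\ell\le\min\{\sigma,1/2\}.
$$

Since $\omega\ge6L\kappa/\lambda_{t-1}$, we have $\kappa\sigma^2/(2\omega)\ge\kappa\omega\ell^2/2\ge3Lz^2/\lambda_{t-1}$. Consequently,

$$
\kappa(1-\sigma)Y\le z-\frac{3Lz^2}{\lambda_{t-1}},\qquad
\kappa Y\ge z+\frac{3Lz^2}{\lambda_{t-1}},\qquad
z\le\frac{\lambda_{t-1}}{12L}.\tag{4}
$$

In particular, $|\eta r_t(a)|\le1/2$ for active pairs. All weights and all $x_t(a)$ therefore stay positive.

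*Size of the scales.* We have $\ell_t\le\bar Y$ and $\mathbb E_{t-1}\kappa_t^\nu(b_t)\le1$, so $\mathbb E\sum_\nu S^\nu\le3AT\bar Y$. By Markov's inequality, with probability at least $1-\delta'/4$,

$$
\lambda_T^\nu\le1+S^\nu\le R\quad\text{for all }\nu.\tag{5}
$$

*Regret on the observed sequence.* By construction, $\sum_a x_t(a)r_t(a)=0$. Hence the total weight remains $A$. Fix $a$, and take the rate $\eta\in(1/(2\mu_T(a)),1/\mu_T(a)]$. It is active in every round. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ gives

$$
\eta\sum_t r_t(a)-\eta^2\sum_t r_t(a)^2\le\ln(A/\eta).
$$

Under (5), the right side is at most $\ln(4AR)\le L$. Also $\sum_t r_t(a)^2\le\mu_T(a)^2$. Thus $\sum_t r_t(a)\le3L\mu_T(a)$, that is,

$$
S^{a,1}-3L\lambda_T^{a,1}\le S^{a,2}+3L\lambda_T^{a,2}.\tag{6}
$$

*Passage to conditional expectations.* Fix $\nu$. Put $o_t=\kappa_t(b_t)(1-\sigma_t)Y_t$, and define

$$
O^\nu=\sum_t\mathbb E_{t-1}o_t,\qquad U^\nu=\sum_t\mathbb E_{t-1}[\kappa_t(b_t)Y_t].
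$$

For each $\eta=2^{-q}$ with $0\le q\le\lceil\log_2R\rceil$, apply Lemma 2 to the two sequences

$$
X_t=\eta\kappa_t(b_t)Y_t,\qquad X_t=-\eta o_t\mathbf 1\{\eta\lambda_{t-1}\le1\}.
$$

The second is at least $-1/2$ by (4). Over all $\nu$, there are at most $6AR$ applications. Their total failure probability is at most $6ARe^{-L}\le6\delta'/13$.

Suppose that these events and (5) hold, and choose $\eta\in(1/(2\lambda_T),1/\lambda_T]$. Every indicator then equals $1$. By (4), the number $u=z+3Lz^2/\lambda_{t-1}$ satisfies $u\le\kappa Y$ and $u\le5z/4$. Hence

$$
\ln(1+\eta\kappa Y)\ge\eta u-\frac{\eta^2u^2}{2}\ge\eta\Big(z+(3L-1)\frac{z^2}{\lambda_{t-1}}\Big).
$$

Similarly, since $0\le o\le z$,

$$
\ln(1-\eta o)\ge-\eta o-\eta^2o^2\ge-\eta\Big(z-(3L-1)\frac{z^2}{\lambda_{t-1}}\Big).
$$

Moreover, $z_t^2/\lambda_{t-1}\ge2(\lambda_t-\lambda_{t-1})$, so $(3L-1)\sum_t z_t^2/\lambda_{t-1}\ge5L(\lambda_T-1)$. Summing over $t$ and using $L/\eta\le2L\lambda_T$ yields

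$$
S^\nu+3L\lambda_T^\nu\le U^\nu+5L,\qquad
O^\nu\le S^\nu-3L\lambda_T^\nu+5L.\tag{7}
$$

Combining (6) and (7), we obtain

$$
O^{a,1}-5L\le S^{a,2}+3L\lambda_T^{a,2}\le U^{a,2}+5L,\qquad
O^{a,3}-5L\le S^{a,3}\le U^{a,3}+5L.
$$

The first chain proves (1), because $U^{a,2}=\sum_t(1-x_t(a))y_t(a)$. The sum of the two chains proves (2). Indeed, $U^{a,2}+U^{a,3}=\sum_t y_t(a)$, and $O^{a,1}+O^{a,3}=\sum_t\mathbb E_{t-1}[(1-\sigma_t)Y_t]$ for every $a$.

*Size of the rebates.* We have $\sigma_t\le2\omega_t(b_t)\ell_t=12L\max_\nu z_t^\nu/\lambda_{t-1}^\nu$. Since $u\le2\ln(1+u)$ on $[0,1]$, (5) gives

$$
\sum_t(z_t^\nu/\lambda_{t-1}^\nu)^2\le4\ln\lambda_T^\nu\le2L.
$$

Therefore $\sum_t\sigma_t^2\le864AL^3$. Lemma 2 with $X_t=-\sigma_t^2/2$ gives $\sum_t\mathbb E_{t-1}\sigma_t^2\le2\sum_t\sigma_t^2+2L$, except with probability $e^{-L}\le\delta'/13$. This proves (3). The failure probabilities sum to less than $\delta'$. ∎

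Inequality (1) counts only the event that the chosen action differs from $a$. This is needed in a game, because a deviation that coincides with the recommendation cannot be detected.

## IV. MULTILEVEL EQUILIBRIUM PLANNING

### A. Limitation of direct multilevel estimation

Suppose that player 1 has two actions whose costs differ by a small unknown amount. Player 2 pays $0$ or $1$ according to this choice. A coarse equilibrium may use either action, whereas a fine equilibrium must mostly use the better one. The cost of player 2 can thus change by a constant between consecutive accuracy levels, and the usual multilevel variance bound fails.

Optimal punishment values are Lipschitz and avoid this problem. Finding them, however, requires a search over the $A^{m-1}$ joint actions of the other players. We use only the punishments that the learners themselves discover.

### B. Formulation of the planner

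**Definition 6 (Certificate).** A certificate at $s\in\mathcal S_h$ consists of a vector $v\in[0,h]^m$ and joint strategies $\pi,\tau_1,\dots,\tau_m$ from $s$. It is *$w$-valid* if, for every player $i$,

$$
B_i(\tau_i)\ge v_i,\qquad V_i(\pi)\le v_i+w,\qquad V_i(\pi)\le B_i(\pi)+w.\tag{8}
$$

Thus $\pi$ is an approximate equilibrium and $\tau_i$ is a punishment for player $i$. The *trivial certificate* has $v=0$ and always recommends action $1$ to every player. It is $h$-valid.

The procedure $\mathrm{Certify}(s,k)$ below aims at validity $h2^{-k}$, for levels $0\le k\le K$. Its global parameters are

$$
K=\lceil\log_2(2H/\varepsilon)\rceil,\qquad
\delta=\frac{2^{-K}}{16HK},\qquad
\bar Y=2H4^K,\qquad
\Gamma=2^{20}H^2K^2L^3.
$$

Let $M_1=1$ and $M_h=\min\{m,2^K\}$ for $h\ge2$. At height $h$ and level $k$, put

$$
T=A\,M_h\,\Gamma\,4^k,\qquad
p_j=\frac{4^{-j}}{\sum_{l=0}^k4^{-l}},\qquad
\theta_j=\frac{2^{j-k}}{16HK}\qquad(0\le j\le k).
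$$

Choose an integer $L$ with $L\ge2\ln(26mAT\bar Y/\delta)$ for all $h\le H$ and $k\le K$. The right side is $O(\Lambda)+6\ln L$, so we can take $L=O(\Lambda)$.

A *probe of depth $j$* at $(s,\mathbf a)$ first calls the simulator to obtain $(c,s')$. It then runs $\mathrm{Certify}(s',l)$ independently for $l=0,\dots,j$, obtaining certificates $(v^l,\pi^l,\tau^l_1,\dots,\tau^l_m)$. Define

$$
u^l=\max_{l'\le l}v^{l'},\qquad D^0=c,\qquad D^l=u^l-u^{l-1}\quad(l\ge1).
$$

Each $D^l$ lies in $[0,H]^m$, and its law does not depend on the depth $j\ge l$. Level $0$ is trivial, so $u^0=0$ and $\sum_{l\le j}D^l=c+u^j$.

**Algorithm 1: $\mathrm{Certify}(s,k)$ for $s\in\mathcal S_h$.**

1. If $h=0$ or $k=0$, return the trivial certificate.
2. Draw $j_1,\dots,j_T$ independently from $p$. If some value $j$ occurs more than $2Tp_j$ times, return the trivial certificate.
3. Start one rebate learner for each player. For $t=1,\dots,T$:
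   - Draw $\mathbf a_t$ from the product distribution $x_t=\prod_i x_{t,i}$.
   - Make a probe of depth $j_t$ at $(s,\mathbf a_t)$.
   - Give learner $i$ its action $a_{t,i}$ and the loss $Y_{t,i}=D_i^{j_t}/p_{j_t}$.
4. Put $\beta=2^{-k}/16$. Return $v_i=\min\{h,(\widehat C_i/T-2\beta)_+\}$ and the following strategies.

Each returned strategy draws $t$ uniformly from $[T]$ and recommends a fresh sample $\mathbf a\sim x_t$. After observing the real transition $(c,s')$, it completes this transition to a probe of depth $k$ by fresh calls to $\mathrm{Certify}$.

The punishment $\tau_i$ then continues with $\tau_i^l$, for a level $l$ such that $v_i^l=u_i^k$. If some player executed an action different from its recommendation, $\pi$ continues in the same way against the lowest-numbered such player.

If all actions matched the recommendations, $\pi$ computes

$$
\sigma_i^j=\min\Big\{1,\frac{\omega_{t,i}(a_i)D_i^j}{p_j}\Big\},\qquad
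\phi^j=\begin{cases}\max_i\sigma_i^j,& m\le2^K,\\ \theta_j,& m>2^K.\end{cases}
$$

It rejects each level $j\in[k]$ independently with probability $\phi^j$. Let $J$ be one less than the first rejected level, or $k$ if no level is rejected. The strategy continues with $\pi^J$.

Rejecting level $j$ removes $D^j$ from the bound on the cost of obedient play. This is how the planner pays the rebates.

### C. Error analysis and query bound

**Proposition 7.** *For every $s\in\mathcal S_h$ and $0\le k\le K$, the output of $\mathrm{Certify}(s,k)$ is $h2^{-k}$-valid with probability at least $1-\delta$.*

*Proof.* We use induction on $h$. The cases $h=0$ and $k=0$ are immediate, so let $h,k\ge1$.

By the Chernoff bound, the test in step 2 triggers with probability at most $\sum_j e^{-Tp_j/3}\le(K+1)e^{-L}\le\delta/2$. It suffices to show that the algorithm without this test fails with probability at most $\delta/2$. In that algorithm, we may reveal $j_t$ only in round $t$. The losses are at most $\bar Y$. Apply Proposition 5 to each player with $\delta'=\delta/(2m)$, and fix a run on which all its conclusions hold.

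Let $\bar{\mathbb E}$ denote expectation over a uniform $t$, a fresh $\mathbf a\sim x_t$, a fresh probe of depth $k$ at $(s,\mathbf a)$, and the rejections. Given $t$, the pair $(\mathbf a,D^j)$ has the same law as in learning round $t$, conditional on $\mathcal F_{t-1}$ and $j_t=j$. Also, $y_{t,i}(a)$ is the mean of $c_i+u_i^k$ when player $i$ executes $a$ and the others follow $x_t$.

Put $F_i=\sum_{j=0}^k(1-\sigma_i^j)D_i^j$. Divide (1)–(3) by $T$, and use $10L/T\le\beta$ and $1/p_j\le2\cdot4^j$. For all $i$, $a$ and $j$, this gives

$$
\bar{\mathbb E}[\mathbf 1\{a_i\ne a\}F_i]\le\frac1T\sum_t(1-x_{t,i}(a))y_{t,i}(a)+\beta,\tag{9}
$$

$$
\bar{\mathbb E}F_i-\beta\le\frac{\widehat C_i}{T}\le\frac1T\sum_t y_{t,i}(a)+\beta,\tag{10}
$$

$$
\bar{\mathbb E}(\sigma_i^j)^2\le\theta_j^2/M_h.\tag{11}
$$

*Accuracy lost by rejection.* Let $w_j=(h-1)2^{-j}$. If $h\ge2$, then $\bar{\mathbb E}\phi^j\le\theta_j$. For $m>2^K$, this holds by definition. For $m\le2^K$, it follows from $(\bar{\mathbb E}\phi^j)^2\le\sum_i\bar{\mathbb E}(\sigma_i^j)^2$ and (11). Hence

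$$
\bar{\mathbb E}w_J\le w_k+\sum_{j=1}^k\theta_jw_{j-1}\le w_k+2\beta.\tag{12}
$$

This also holds for $h=1$, where all $w_j$ vanish.

*Payment of the rebates.* The sum $u_i^J=\sum_{j=1}^J D_i^j$ contains no rejected level. Averaging over the rejections alone therefore gives

$$
\mathbb E_{\rm rej}[c_i+u_i^J]\le D_i^0+\sum_{j=1}^k(1-\phi^j)D_i^j\le F_i+G_i,\tag{13}
$$

where

$$
G_i=\sigma_i^0+\sum_{j=1}^k(\sigma_i^j-\phi^j)_+D_i^j.
$$

By (11), $\bar{\mathbb E}\sigma_i^0\le\theta_0\le\beta$. The remaining sum vanishes if $h=1$ or $m\le2^K$. Otherwise $M_h=2^K$, and $(\sigma-\theta)_+\le\sigma^2/\theta$ bounds its expectation by $H2^{-K}\sum_{j=1}^k\theta_j\le\beta$. In all cases,

$$
G_i\ge0,\qquad\bar{\mathbb E}G_i\le2\beta.\tag{14}
$$

*Invalid continuation certificates.* By induction, given the transition, every level $l$ of a probe is $w_l$-valid except with total probability at most $K\delta$. Each inequality in (8) can fail by at most $H$. We may therefore use these inequalities inside an expectation over a probe, at an additive cost of $HK\delta\le\beta$.

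*Verification of (8).* The first action of a deviator is independent of $t$ and of the recommendation. It suffices to consider each fixed first action $a$.

Against $\tau_i$, the continuation is the punishment attaining $u_i^k$. By (10),

$$
B_i(\tau_i)\ge\min_a\frac1T\sum_t y_{t,i}(a)-\beta\ge\frac{\widehat C_i}{T}-2\beta.
$$

Since also $B_i(\tau_i)\ge0$, we have $B_i(\tau_i)\ge v_i$.

For obedient play, use $v_i^J\le u_i^J$, followed by (10) and (12)–(14):

$$
V_i(\pi)=\bar{\mathbb E}[c_i+V_i(\pi^J)]
\le\bar{\mathbb E}[c_i+u_i^J+w_J]+\beta
\le\frac{\widehat C_i}{T}+w_k+6\beta.
$$

Together with $V_i(\pi)\le h$, this gives $V_i(\pi)\le v_i+w_k+8\beta$.

Finally, consider a deviation from $\pi$ with first action $a$. It faces $\pi^J$ when $a_i=a$, and is punished otherwise. Its cost is at least

$$
\bar{\mathbb E}\big[\mathbf 1\{a_i=a\}(c_i+B_i(\pi^J))\big]+\frac1T\sum_t(1-x_{t,i}(a))y_{t,i}(a)-\beta.
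$$

Subtract this from $V_i(\pi)$. For the continuation certificate, use the third inequality of (8) on $\{a_i=a\}$ and the second on $\{a_i\ne a\}$. The gain from deviating is at most

$$
\bar{\mathbb E}w_J+\bar{\mathbb E}\big[\mathbf 1\{a_i\ne a\}(c_i+u_i^J)\big]-\frac1T\sum_t(1-x_{t,i}(a))y_{t,i}(a)+2\beta.
$$

By (9) and (12)–(14), this is at most $w_k+7\beta$. Since $w_k+8\beta\le h2^{-k}$, the certificate is $h2^{-k}$-valid. ∎

The proof never requires the increments $D^j$ to be small. The factor $m$ in the number of rounds enters through (12), because one player's rebate changes the continuation for all players.

**Theorem 8.** *There is a universal constant $C$ such that*

$$
Q^*(H,m,A,\varepsilon)\le(CH\Lambda)^{6H}\,A^H\,\bar m^{H-1}\,\varepsilon^{-2}.
$$

*Proof.* The planner runs $\mathrm{Certify}(s_H,K)$ and follows the returned strategy $\pi$. By Proposition 7, every deviation gains at most $H2^{-K}+H\delta\le\varepsilon$.

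Define $N_0=0$ and $N_h=AM_h\Gamma(1+3KN_{h-1})$. We claim that $\mathrm{Certify}(s,k)$ always makes at most $N_h4^k$ calls at height $h$. By step 2 and induction, the number of calls is at most

$$
T+\sum_{j=1}^k2Tp_j\sum_{l\le j}N_{h-1}4^l\le T(1+3KN_{h-1})=N_h4^k.
$$

At each step of an episode, the planner runs $\mathrm{Certify}$ at the current state at most once per level. Its budget is therefore at most

$$
2H4^KN_H\le2H4^K\,A\Gamma\,\big(4KA\Gamma\min\{m,2^K\}\big)^{H-1}.
$$

The result follows from $2^K\le4H/\varepsilon$, $K=O(\Lambda)$ and $\Gamma=O(H^2\Lambda^5)$. ∎

In a two-player zero-sum game, the players need no shared randomness.

**Corollary 9.** *Suppose that $m=2$ and $c_1+c_2=1$. With $\widetilde O(A^H\varepsilon^{-2})$ calls, either player can estimate the value within $\varepsilon$ and implement an $\varepsilon$-minimax strategy on its own, with probability at least $1-\delta$.*

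*Proof.* Let $V_1^*$ and $V_2^*$ be the minimax costs, so that $V_1^*+V_2^*=H$. An $\varepsilon/2$-valid certificate satisfies $v_i\le B_i(\tau_i)\le V_i^*$ and $v_1+v_2\ge H-\varepsilon$. Hence $V_i^*-\varepsilon\le v_i\le V_i^*$. By following its coordinate of $\tau_2$, player 1 forces an expected cost of at least $V_2^*-\varepsilon$ on player 2. The other case is symmetric. ∎

## V. LOWER-BOUND ANALYSIS

### A. Games whose equilibria reveal a hidden key

We construct games in which each of $n$ players must identify one of $A$ actions. Testing one action of one player requires solving a game of the same kind, with height smaller by one. Put

$$
\Delta=4^{H+1}\varepsilon,\qquad n=\big\lfloor\min\{m/H,\,1/\Delta\}\big\rfloor.
$$

Through Proposition 12, assume that $H\ge2$ and $n\ge512H\Lambda$. In particular, $\Delta\le1/16$.

**Definition 10 (Key game).** Form $H$ disjoint teams of $n$ players. At height $h$, only the action $\mathbf a\in[A]^n$ of team $h$ matters. The nonterminal states form a tree with root $s_H$. A state $s$ of height at least $2$ has children $(s,i,a)$, for $i\in[n]$ and $a\in[A]$. Its transition selects $i$ uniformly and moves to $(s,i,a_i)$.

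Each nonterminal state has a key $\zeta(s)\in[A]^n$. An action *opens* $s$ if it agrees with $\zeta(s)$ in at least $3n/4$ coordinates. All costs are zero except the following.

1. At a child $s'=(s,i,a)$, member $i$ of the team that acted at $s$ pays $1$ if $a\ne\zeta_i(s)$ and the current action opens $s'$.
2. At a state $s$ of height $1$, each member $i$ of team 1 pays an independent Bernoulli cost with mean $1/2-\Delta\mathbf 1\{a_i=\zeta_i(s)\}$.

**Lemma 11.** *In every $\varepsilon$-CCE of a key game, the first recommendation opens $s_H$ with probability at least $2/3$.*

*Proof.* Consider obedient play. Let $e_h$ be the expected fraction of team $h$ that disagrees with the current key. Let $f_h$ be the probability that this team does not open its state. Markov's inequality gives $f_h\le4e_h$.

A member of team 1 can secure expected cost $1/2-\Delta$ by playing its coordinate of the key. Hence $e_1\le\varepsilon/\Delta$.

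A member of team $h\ge2$ can secure cost $0$ in the same way, so the expected total cost of this team is at most $n\varepsilon$. This total equals the probability that the selected member disagrees with the key and the next state is opened. Thus $e_h\le n\varepsilon+f_{h-1}$.

Both $n\varepsilon$ and $\varepsilon/\Delta$ are at most $4^{-H-1}$. It follows that $f_H\le4^{-H-1}\sum_{h=1}^H4^h\le1/3$. ∎

Lemma 11 applies to history-dependent strategies, because no punishment can affect the deviations used in its proof.

### B. Cost of finding the key and the minimax rate

**Proposition 12.** *Let $d=\lfloor1/(256\Delta^2)\rfloor$. Then*

$$
Q^*(H,m,A,\varepsilon)>Q_0:=\Big(\frac{nA}{256}\Big)^{H-1}\frac{Ad}{256}.
$$

*Proof.* Suppose that a correct planner has budget $Q\le Q_0$. Draw all keys independently and uniformly, and run the planner until its first recommendation. Treat this recommendation as one more attempt at the root. Say that a state is *opened* once a call at that state, or this last attempt, opens it. We bound the probabilities of two kinds of exceptional event.

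First, let $s$ have height at least $2$. Let $E_s$ be the event that $s$ is opened while at most $nA/256$ of its children have been opened. Condition on all other keys. Until $s$ is opened, the simulator's answers depend on $\zeta(s)$ only through calls that open a child $(s,i,a)$. Such calls can be answered using the single question "is $\zeta_i(s)=a$?"

Simulate the planner while answering every call at $s$ as if it did not open $s$. Stop before the number of distinct questions exceeds $nA/256$. On $E_s$, the simulation agrees with the real run up to the first opening attempt. There are at most $Q+1$ attempts, so Lemma 3 and a union bound give

$$
\Pr(E_s)\le(Q+1)e^{-n/32}.
$$

Second, let $s$ have height $1$. Let $E_s$ be the event that it is opened within the first $Ad/256$ calls made there. For each pair $(i,a)$, generate in advance the list of Bernoulli costs that will be returned when member $i$ plays $a$ at $s$. Let $\Pr'$ be the modified law in which the first $d$ entries of every list are fair coins. Exactly $nd$ entries change their distribution. The likelihood ratio of $\Pr$ to $\Pr'$ therefore has second moment

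$$
(1+4\Delta^2)^{nd}\le e^{n/64}
$$

under $\Pr'$.

Under $\Pr'$, a list depends on the key only after its first $d$ entries. The rest can be generated using one question about $\zeta(s)$. Each call reads $n$ entries, so the first $Ad/256$ calls pass the $d$-th entry in at most $nA/256$ lists. The same simulation as above gives $\Pr'(E_s)\le(Q+1)e^{-n/32}$. By the Cauchy–Schwarz inequality,

$$
\Pr(E_s)\le\sqrt{e^{n/64}\,{\Pr}'(E_s)}\le(Q+1)e^{-n/128}.
$$

There are at most $(mA)^H$ nonterminal states, and $Q+1\le2(mA)^H\varepsilon^{-2}$. The probability that some $E_s$ occurs is thus at most

$$
2e^{2H\Lambda-n/128}\le2e^{-2H\Lambda}<1/3.
$$

Outside these events, each opened state of height at least $2$ has more than $nA/256$ opened children. Each opened state of height $1$ has received more than $Ad/256$ calls. Opening the root would then require more than $Q_0$ calls. Hence the recommendation opens the root with probability less than $1/3$, averaged over the keys. This contradicts Lemma 11. ∎

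When $n$ is small, the single-agent bound suffices. We include its proof, which is the standard bandit argument of [23].

**Lemma 13.** *For all parameters, $Q^*(H,m,A,\varepsilon)\ge A^H/(1000\varepsilon^2)$.*

*Proof.* Let only player 1 matter, and let the state record its past actions. Its only cost occurs at the last step. This cost is Bernoulli with mean $1/2-8\varepsilon$ after one action sequence $\zeta\in[A]^H$, and with mean $1/2$ after the others. An $\varepsilon$-CCE must play $\zeta$ with probability at least $7/8$.

Let $P_\zeta$ be the law of the planner's observations and recommendations up to its last recommendation. Let $P_0$ be this law when all means equal $1/2$. Let $q_\zeta$ be the expected number of calls under $P_0$ to the last step of sequence $\zeta$. For a planner with budget $Q$, we have $\sum_\zeta q_\zeta\le Q$. The chain rule gives

$$
\mathrm{KL}(P_0\|P_\zeta)=-\tfrac12q_\zeta\ln(1-256\varepsilon^2)\le256\varepsilon^2q_\zeta.
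$$

Apply Pinsker's inequality, average over $\zeta$, and use concavity of the square root. We obtain

$$
\frac78\le A^{-H}+\sqrt{\frac{128\varepsilon^2Q}{A^H}}.
$$

Since $A^{-H}\le1/2$, the claim follows. ∎

**Theorem 14.** *There are a universal constant $C$ and a constant $c_H>0$ depending only on $H$ such that, for all $m\ge1$, $A\ge2$ and $0<\varepsilon\le1/32$,*

$$
\frac{c_H}{\Lambda^{H-1}}\;\le\;
\frac{Q^*(H,m,A,\varepsilon)}{A^H\min\{m,1/\varepsilon\}^{H-1}\varepsilon^{-2}}
\;\le\;(CH\Lambda)^{6H}.
$$

*Proof.* The upper bound is Theorem 8. For $H=1$, the lower bound is Lemma 13. Let $H\ge2$, and note that $n+1\ge4^{-H-1}\bar m$.

If $n<512H\Lambda$, then $\bar m$ is at most $\Lambda$ times a constant depending on $H$. Lemma 13 again gives the claim.

Otherwise, $n\ge\frac12\,4^{-H-1}\bar m$ and $d\ge1/(512\Delta^2)$. Substituting these bounds and $\Delta=4^{H+1}\varepsilon$ into Proposition 12 completes the proof. ∎

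Theorem 14 separates three regimes at each fixed horizon, up to logarithmic factors. With a bounded number of players, equilibrium planning costs as much as planning for one agent with $A$ actions. For $m\le1/\varepsilon$, each additional step multiplies the cost by the total number of individual actions, $mA$. For $m\ge1/\varepsilon$, the cost saturates at $A^H\varepsilon^{-(H+1)}$.
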